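\documentclass[aps,prx,reprint,amsmath,amssymb]{revtex4-2}

\usepackage{bm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newcommand{\calS}{\mathcal{S}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\bmz}{{\bm z}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EH}{\mathbb{E}_{\rm Haar}}
\newcommand{\Ed}{\mathbb{E}_{\rm del}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}{\par\medskip\noindent{\em Proof.---}}{\hfill$\square$\par\medskip}

\begin{document}

\title{Overconcentration in Haar-random monitored circuits, one dimension at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}


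\begin{abstract}
Mid-circuit measurements make the conditional output of a quantum generative model less dependent on its input. For circuits of independent Haar-random unitaries with ancilla measurement and reset, Mo, Zhang, and Zhuang used Weingarten calculus and a replica limit to show that the average input sensitivity initially falls linearly with depth. We give a short elementary proof of their formula. As far as the spectrum of the conditional state is concerned, one monitored step is exactly a sequence of weaker measurements, each of which deletes one random dimension. The effect of a deletion follows from the first three moments of a random unit vector, and the decay rate is a telescoping sum. At depth $t$ and system dimension $d_A$, the remainder is at most $12t(t+1)/d_A^2$, for every input ensemble and every ancilla dimension. An example shows that this order is attained for $1\ll t\ll d_A$. The same estimates show that, in these circuits, the time needed to bring a fixed initial sensitivity down to a fixed smaller positive level is of order $d_A$.
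\end{abstract}

\maketitle

\section{Introduction}

Quantum generative models can draw their randomness from measurements. In the quantum denoising diffusion probabilistic model~\cite{zhang2024}, for example, a system interacts repeatedly with an ancilla that is measured and reset. Mo, Zhang, and Zhuang~\cite{mo2026} pointed out a cost of this design, which they call overconcentration: once the measurement record is fixed, different inputs are steered toward the same output. They quantified it by the input sensitivity, and their main theorem gives the initial linear decay of this quantity for Haar-random circuits.

Input sensitivity is one minus a Born-averaged purity, so the question belongs to the study of purification in monitored dynamics. Its difficulty is that a random Born probability sits in a denominator. Reference~\cite{mo2026} replaces the inverse probability by an integer power $m$, expands the resulting Haar integral in Weingarten functions, counts permutations, and continues the expansion to $m=-1$. Related replica calculations appear in Ref.~\cite{deluca2023}, which identifies the same rate constant. The closest earlier result without replicas is due to Fidkowski, Haah, and Hastings~\cite{fhh2021}. Their Eq.~(9) is the one-step formula for a random two-outcome measurement in dimension $N$, which corresponds to a single ancilla qubit. They expand the denominator, evaluate the terms by Schwinger--Dyson equations, and use concentration of measure to bound the error by $N^{-3/2}$ up to logarithms. Other work treats Lyapunov spectra~\cite{bulchandani2024}, products of projectors of small corank~\cite{beenakker2025}, and the lifetime of mutual information~\cite{zhang2026}.

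In this work, we prove the theorem of Ref.~\cite{mo2026} by splitting each measurement into pieces so weak that the denominator causes no trouble. The only Haar integrals needed are the first three moments of one random unit vector. The argument works in every finite dimension and gives an explicit remainder.

\section{Overview}

The proof has three steps. First, measuring the ancilla projects the joint state onto a random subspace, reducing the dimension from $d_Ad_B$ to $d_A$. We reach this subspace by deleting one dimension at a time. The Born weight factorizes exactly over the deletions.

Second, a deletion in dimension $n$ raises the mean purity of a state $\rho$ by
\begin{equation}
  \frac{\Delta_3(\rho)}{n(n-1)}+\calO(n^{-3}),
\end{equation}
where $\Delta_3$ is the polynomial in Eq.~\eqref{eq:delta}. This is where the splitting helps. A full measurement can move the state by order $d_A^{-1/2}$, so an error bound of order $d_A^{-2}$ would require a cancellation among third-order terms. A deletion moves the state by only $\calO(1/n)$, and a crude bound on the third-order term suffices.

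Third, the mean of $\Delta_3$ changes by at most six times the mean purity gained. It may therefore be frozen at its initial value, and the rate is
\begin{equation}
  \sum_{n=d_A+1}^{d_Ad_B}\frac{1}{n(n-1)}=\frac1{d_A}\left(1-\frac1{d_B}\right).
  \label{eq:telescope}
\end{equation}

Two of the tools are well known. Sampling a random subspace through a chain of hyperplanes is an instance of the subgroup algorithm~\cite{diaconis1987}. Replacing a post-measurement state by an isospectral one whose mean is the prior state is a standard device~\cite{nielsen2001,fuchs2001}, also used in Ref.~\cite{fhh2021}; see Ref.~\cite{maassen2006} for the martingale approach to purification. Our contribution is to apply them to Born-weighted deletions, and the short estimate that results.

Section~\ref{sec:framework} defines the model, Sec.~\ref{sec:results} states the results, and Sec.~\ref{sec:discussion} comments on their scope. Appendix~\ref{app:main} contains the whole proof of the theorems. Appendix~\ref{app:extra} proves two supplements on which that proof does not depend.

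\section{Monitored-circuit framework and input sensitivity}
\label{sec:framework}

We use the model of Ref.~\cite{mo2026}. A system $A$ and an ancilla $B$ have dimensions $d_A,d_B\ge2$, which need not be powers of two. In step $i$, the ancilla is prepared in $\ket0$, a unitary $U_i$ acts on $AB$, and the ancilla is measured in a fixed orthonormal basis with outcome $z_i$. A record $\bmz=(z_1,\dots,z_t)$ has Kraus operator
\begin{equation}
  K_\bmz={}_B\bra{z_t}U_t\ket0_B\cdots{}_B\bra{z_1}U_1\ket0_B .
\end{equation}
Throughout, the $U_i$ are independent and Haar distributed, and $\EH$ is the average over them.

Let $\calE_0=\{p_k,\ket{\psi_k}\}_k$ be the input ensemble, with average state $\rho_0$. The record $\bmz$ has probability $p_\bmz=\tr(K_\bmz\rho_0K_\bmz^\dagger)$. Given $\bmz$, the output ensemble consists of the normalized vectors $K_\bmz\ket{\psi_k}$ with weights $p_k\|K_\bmz\psi_k\|^2/p_\bmz$. Its average state is $\rho_\bmz=K_\bmz\rho_0K_\bmz^\dagger/p_\bmz$.

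{\em Input sensitivity.---} The input sensitivity $\calS_t$ is the mean infidelity between two independent samples of the conditional output ensemble, averaged over records. Two independent samples of an ensemble with average state $\rho$ have mean fidelity $\gamma(\rho)\equiv\tr\rho^2$. Hence
\begin{equation}
  \calS_t=1-\sum_\bmz p_\bmz\,\gamma(\rho_\bmz),\qquad \calS_0=1-\gamma(\rho_0).
  \label{eq:sensitivity}
\end{equation}
The ensemble enters only through $\rho_0$, which may be any density matrix on $A$. We also write
\begin{equation}
  \Delta_3(\rho)\equiv1-2\tr\rho^3+\gamma(\rho)^2 .
  \label{eq:delta}
\end{equation}

\section{Concentration in Haar-random monitored circuits}
\label{sec:results}

\subsection{One-step model}

For a single unitary and a single measurement, we obtain Theorem~1 of Ref.~\cite{mo2026} with an explicit constant (see Appendix~\ref{app:sum} for the proof).

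\begin{theorem}
\label{thm:one}
For all $d_A,d_B\ge2$ and every input ensemble,
\begin{equation}
  \EH\calS_1=\calS_0-\frac1{d_A}\left(1-\frac1{d_B}\right)\Delta_3(\rho_0)+R_1,
\end{equation}
where $|R_1|\le24/d_A^2$.
\end{theorem}

\subsection{Sequential model}

For $t$ steps, it is convenient to use the rescaled depth
\begin{equation}
  s\equiv\frac t{d_A}\left(1-\frac1{d_B}\right).
\end{equation}
The main theorem of Ref.~\cite{mo2026}, Theorem~2 there, then takes the following form (see Appendix~\ref{app:sum} for the proof).

\begin{theorem}
\label{thm:multi}
For all $d_A,d_B\ge2$, every depth $t\ge0$, and every input ensemble,
\begin{equation}
  \EH\calS_t=\calS_0-\frac t{d_A}\left(1-\frac1{d_B}\right)\Delta_3(\rho_0)+R_t,
  \label{eq:main}
\end{equation}
where
\begin{equation}
  |R_t|\le12s\left(s+\frac1{d_A}\right)\le\frac{12\,t(t+1)}{d_A^2}.
  \label{eq:remainder}
\end{equation}
\end{theorem}

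Reference~\cite{mo2026} writes the remainder as $\calO(d_A^{-2})$ for $d_A\gg t$. The implied constant there depends on $t$, since the terms discarded in that derivation are estimated by powers of $t/d_A$. Equation~\eqref{eq:remainder} makes the dependence explicit, and shows that $R_t=o(t/d_A)$ throughout the regime $t=o(d_A)$. The next statement shows that a constant independent of $t$ is impossible and that the order $t^2/d_A^2$ is optimal (see Appendix~\ref{app:extra}).

\begin{proposition}
\label{prop:sharp}
Let the input consist of two orthogonal states with equal probabilities. If $208\le t\le d_A/48-1$, then $R_t\ge t^2/(32d_A^2)$ for every $d_B\ge2$.
\end{proposition}

For $0<\epsilon<\calS_0$, let the concentration time $\tau_\epsilon$ be the least $t$ with $\EH\calS_t\le\epsilon$. Reference~\cite{mo2026} estimates it by extrapolating the linear term of Eq.~\eqref{eq:main}. The estimates behind Theorem~\ref{thm:multi} hold at every depth and so bound it directly (see Appendix~\ref{app:extra}).

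\begin{corollary}
\label{cor:time}
For all $d_A,d_B\ge2$, every $t\ge0$, and every input ensemble,
\begin{equation}
  \calS_0-4s\le\EH\calS_t\le\calS_0\left(1-\frac{1-1/d_B}{d_A+1}\right)^t .
  \label{eq:alltime}
\end{equation}
Consequently, for $0<\epsilon<\calS_0$,
\begin{equation}
  \frac{d_A(\calS_0-\epsilon)}{4(1-1/d_B)}\le\tau_\epsilon\le
  \left\lceil\frac{(d_A+1)\ln(\calS_0/\epsilon)}{1-1/d_B}\right\rceil .
  \label{eq:time}
\end{equation}
\end{corollary}

Thus $\tau_\epsilon=\Theta(d_A)$ for fixed $\calS_0$ and $\epsilon$. The upper bound in Eq.~\eqref{eq:alltime} is a finite-dimensional version of the exponential purification that Ref.~\cite{fhh2021} found at leading order for two-outcome measurements.

\section{Discussion and Outlook}
\label{sec:discussion}

The deletion picture accounts for each factor in the decay law. The polynomial $\Delta_3(\rho)$ measures the mean squared displacement of the state in one deletion, and $1/d_A-1/(d_Ad_B)$ is the total strength of the deletions in one step. Since this strength is dominated by the last deletions, enlarging the ancilla beyond one qubit can at most double the initial rate.

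The decomposition uses exact unitary invariance. Like the theorems of Ref.~\cite{mo2026}, our results therefore concern Haar-random circuits and make no claim about trained ones. It would be useful to know whether an approximate decomposition exists for local random circuits.

\appendix

\begin{widetext}

\section{Derivation of the input-sensitivity formula}
\label{app:main}

Write $d=d_A$, $D=d_Ad_B$, and $\|H\|^2=\tr H^2$ for Hermitian $H$. Both $\gamma$ and $\Delta_3$ depend only on the nonzero eigenvalues of a state, which we call its spectrum.

The one integration formula we use is standard~\cite{harrow2013,mele2024}. For a uniformly random unit vector $v\in\mathbb C^n$, the mean of $(\proj v)^{\otimes k}$ is the sum of the $k!$ operators permuting the tensor factors, divided by $n(n+1)\cdots(n+k-1)$. For $k=1,2,3$, matrices $X,Y$, and a state $\rho$, this gives
\begin{equation}
  \E_v\proj v=\frac In,\qquad
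  \E_v\bra vX\ket v\bra vY\ket v=\frac{\tr X\tr Y+\tr XY}{n(n+1)},\qquad
  \E_v\bra v\rho\ket v^3\le\frac{6}{n(n+1)(n+2)} .
  \label{eq:moments}
\end{equation}

\subsection{A monitored step as a sequence of deletions}

Let $\rho$ be a state on a space of dimension $n\ge2$. For a unit vector $v$, put
\begin{equation}
  x=\bra v\rho\ket v,\qquad Q=I-\proj v .
\end{equation}
A {\em deletion} draws $v$ with probability density $\frac n{n-1}(1-x)$ relative to the uniform measure. It returns the state $\rho'=Q\rho Q/(1-x)$ on the $(n-1)$-dimensional space $v^\perp$. The density is normalized because $\E_vx=1/n$, and $0<x<1$ almost surely. We write $\Ed$ for the average over a deletion, so that $\Ed(\cdot)=\frac n{n-1}\E_v[(1-x)(\cdot)]$.

\begin{lemma}
\label{lem:chain}
Let $\rho$ be a state on $A$. Apply one monitored step, with a Haar-random unitary and a Born-distributed outcome. The output spectrum has the same law as the spectrum obtained from $\tilde\rho=\rho\otimes\proj0_B$ by $D-d$ successive deletions. This law depends only on the spectrum of $\rho$.
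\end{lemma}

\begin{pf}
Outcome $z$ corresponds to the projector $P=U^\dagger(I_A\otimes\proj z)U$. It has probability $\tr(P\tilde\rho)$, and the output has the spectrum of $P\tilde\rho P/\tr(P\tilde\rho)$. For each of the $D/d$ outcomes, $P$ is a uniformly random projector of rank $d$. The step therefore amounts to drawing a rank-$d$ projector $P$ with density $(D/d)\tr(P\tilde\rho)$ relative to the uniform law. By unitary invariance, the law of the resulting spectrum depends only on the spectrum of $\rho$.

Now set $P_D=I$ and $P_{n-1}=P_n-\proj{v_n}$ for $n=D,\dots,d+1$, with $v_n$ uniform in the range of $P_n$. The law of $P_d$ is unitarily invariant, hence uniform. Successive deletions pass through the states $P_n\tilde\rho P_n/\tr(P_n\tilde\rho)$, and they reweight this chain of projectors by
\begin{equation}
  \prod_{n=d+1}^{D}\frac n{n-1}\,\frac{\tr(P_{n-1}\tilde\rho)}{\tr(P_n\tilde\rho)}=\frac Dd\,\tr(P_d\tilde\rho).
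\end{equation}
This is the same density.
\end{pf}

\subsection{Effect of a single deletion}

\begin{lemma}
\label{lem:deletion}
For a deletion in dimension $n\ge2$, let $a=1/[n(n-1)]$, and let $G=\Ed\gamma(\rho')-\gamma(\rho)$ be the mean purity gain. Then
\begin{gather}
  0\le\frac{\Delta_3(\rho)}{n^2-1}\le G\le4a,\label{eq:crude}\\
  |G-a\Delta_3(\rho)|\le\frac{12a}{n},\label{eq:gain}\\
  |\Ed\Delta_3(\rho')-\Delta_3(\rho)|\le6G.\label{eq:drift}
\end{gather}
\end{lemma}

\begin{pf}
The state $\sigma=\sqrt\rho\,Q\sqrt\rho/(1-x)$ has the same spectrum as $\rho'$, because $M^\dagger M$ and $MM^\dagger$ have the same eigenvalues for $M=Q\sqrt\rho$. Its mean is $\Ed\sigma=\frac n{n-1}\sqrt\rho\,(\E_vQ)\sqrt\rho=\rho$. Thus $H=\sigma-\rho$ has mean zero under $\Ed$, and
\begin{equation}
  G=\Ed\|H\|^2=\frac n{n-1}\,\E_v\big[(1-x)\|H\|^2\big].
  \label{eq:variance}
\end{equation}
Let $\phi$ be the pure state $\sqrt\rho\,\proj v\sqrt\rho/x$. Then $\rho=(1-x)\sigma+x\phi$, which can be rearranged in two ways:
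\begin{equation}
  H=x(\sigma-\phi),\qquad(1-x)H=x(\rho-\phi).
  \label{eq:twoways}
\end{equation}
The first identity gives $\|H\|^2\le2x^2$, since $\|\sigma-\phi\|^2\le\tr\sigma^2+\tr\phi^2\le2$. As $\E_vx^2\le2/[n(n+1)]$, we get $G\le4/(n^2-1)\le4a$.

The second identity in Eq.~\eqref{eq:twoways} gives $(1-x)^2\|H\|^2=(1+\gamma)x^2-2x\bra v\rho^2\ket v$, where $\gamma=\gamma(\rho)$. By Eq.~\eqref{eq:moments},
\begin{equation}
  \E_v\big[(1-x)^2\|H\|^2\big]=\frac{(1+\gamma)^2-2(\gamma+\tr\rho^3)}{n(n+1)}=\frac{\Delta_3(\rho)}{n(n+1)} .
  \label{eq:leading}
\end{equation}
In particular $\Delta_3(\rho)\ge0$. The integrand in Eq.~\eqref{eq:variance} exceeds the one in Eq.~\eqref{eq:leading} by $x(1-x)\|H\|^2$, which lies in $[0,2x^3]$. Since $\E_vx^3\le6/n^3$,
\begin{equation}
  0\le\frac Ga-\frac n{n+1}\,\Delta_3(\rho)\le\frac{12}n .
\end{equation}
This completes Eq.~\eqref{eq:crude}, and it gives Eq.~\eqref{eq:gain} because $0\le\Delta_3\le2$.

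Finally, $\omega=\rho+uH$ is a state for $0\le u\le1$, and
\begin{equation}
  \frac{\mathrm d^2}{\mathrm du^2}\Delta_3(\omega)=-12\tr(\omega H^2)+8(\tr\omega H)^2+4\gamma(\omega)\|H\|^2 .
\end{equation}
Each of $\tr(\omega H^2)$, $(\tr\omega H)^2$, and $\gamma(\omega)\|H\|^2$ lies in $[0,\|H\|^2]$, so this derivative is at most $12\|H\|^2$ in absolute value. By Taylor's theorem, $\Delta_3(\sigma)-\Delta_3(\rho)$ is a term linear in $H$ plus an error of size at most $6\|H\|^2$. The linear term has mean zero under $\Ed$, and Eq.~\eqref{eq:drift} follows.
\end{pf}

\subsection{Summation over one or many steps}
\label{app:sum}

We now prove Theorems~\ref{thm:one} and~\ref{thm:multi}. The unitaries are independent, so Lemma~\ref{lem:chain} applies to each step in turn. It replaces the circuit by $N=t(D-d)$ deletions whose dimensions $n_1,\dots,n_N$ run $t$ times through $D,D-1,\dots,d+1$. Before each run, the state is padded with zeros to dimension $D$, which leaves its spectrum unchanged. Let $\omega_j$ be the state after $j$ deletions, with $\omega_0=\rho_0$, and put
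\begin{equation}
  a_j=\frac1{n_j(n_j-1)},\qquad s_j=a_1+\dots+a_j,\qquad
  L_j=\E\gamma(\omega_j)-\gamma(\rho_0),\qquad\delta_j=\E\Delta_3(\omega_j).
\end{equation}
Then $s_N=s$ by Eq.~\eqref{eq:telescope}, and $L_N=\calS_0-\EH\calS_t$ by Eq.~\eqref{eq:sensitivity}.

Apply Lemma~\ref{lem:deletion} to each $\omega_{j-1}$, take expectations, and sum over $j\le k$. Since $n_j>d$, its three statements give, for every $k\le N$,
\begin{equation}
  L_k\le4s_k,\qquad
  \Big|L_k-\sum_{j\le k}a_j\delta_{j-1}\Big|\le\frac{12s_k}d,\qquad
  |\delta_k-\delta_0|\le6L_k .
  \label{eq:three}
\end{equation}
The first and third bounds give $|\delta_{j-1}-\delta_0|\le24s_{j-1}$. Insert this into the second and use $2\sum_{j\le k}a_js_{j-1}=s_k^2-\sum_{j\le k}a_j^2\le s_k^2$. The result is
\begin{equation}
  |L_k-s_k\Delta_3(\rho_0)|\le\frac{12s_k}d+12s_k^2 .
  \label{eq:final}
\end{equation}
For $k=N$ this is Theorem~\ref{thm:multi}, because $s\le t/d$. The case $t=1$ is Theorem~\ref{thm:one}. \hfill$\square$

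\section{Sharpness of the remainder and the concentration time}
\label{app:extra}

We keep the notation of Appendix~\ref{app:sum}.

\medskip
{\em Proof of Proposition~\ref{prop:sharp}.---} Here $\gamma(\rho_0)=1/2$ and $\Delta_3(\rho_0)=3/4$. For every state, the Cauchy--Schwarz inequality gives $\tr\rho^3\ge\gamma^2$, and hence $\Delta_3\le1-\gamma^2\le\frac34-(\gamma-\frac12)$. Thus $\delta_j\le\frac34-L_j$. The hypothesis implies $s+1/d\le1/48$, so Eq.~\eqref{eq:final} gives $L_j\ge s_j/2$. The second bound in Eq.~\eqref{eq:three}, together with $a_j\le1/d$, now yields
\begin{equation}
  R_t=\frac34s-L_N\ge\frac12\sum_{j\le N}a_js_{j-1}-\frac{12s}d\ge\frac{s^2}4-\frac{13s}d .
\end{equation}
Since $s\ge t/(2d)\ge104/d$, the right side is at least $s^2/8\ge t^2/(32d^2)$. \hfill$\square$

\medskip
{\em Proof of Corollary~\ref{cor:time}.---} The lower bound in Eq.~\eqref{eq:alltime} is $L_N\le4s$. For the upper bound we use an observation of Ref.~\cite{fhh2021}: the inequalities $2\tr\rho^3\le2\gamma^{3/2}\le\gamma+\gamma^2$ imply $\Delta_3\ge1-\gamma$. By Eq.~\eqref{eq:crude}, a deletion in dimension $n$ therefore multiplies the mean of $1-\gamma$ by at most $1-1/n^2$. One monitored step multiplies it by at most
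\begin{equation}
  \prod_{n=d+1}^D\frac{(n-1)(n+1)}{n^2}=\frac{d(D+1)}{(d+1)D}=1-\frac{1-1/d_B}{d_A+1} .
\end{equation}
This proves Eq.~\eqref{eq:alltime}. Equation~\eqref{eq:time} follows from it and from $1-y\le e^{-y}$. \hfill$\square$

\end{widetext}

\begin{thebibliography}{99}

\bibitem{zhang2024}
B.~Zhang, P.~Xu, X.~Chen, and Q.~Zhuang, Generative quantum machine learning via denoising diffusion probabilistic models, Phys. Rev. Lett. \textbf{132}, 100602 (2024).

\bibitem{mo2026}
R.~Mo, B.~Zhang, and Q.~Zhuang, Measurement-induced overconcentration in quantum generative models, arXiv:2607.10055 (2026).

\bibitem{deluca2023}
A.~De~Luca, C.~Liu, A.~Nahum, and T.~Zhou, Universality classes for purification in nonunitary quantum processes, arXiv:2312.17744.

\bibitem{fhh2021}
L.~Fidkowski, J.~Haah, and M.~B. Hastings, How dynamical quantum memories forget, Quantum \textbf{5}, 382 (2021), arXiv:2008.10611.

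\bibitem{bulchandani2024}
V.~B. Bulchandani, S.~L. Sondhi, and J.~T. Chalker, Random-matrix models of monitored quantum circuits, J. Stat. Phys. \textbf{191}, 55 (2024).

\bibitem{beenakker2025}
C.~W.~J. Beenakker, Entropy and singular-value moments of products of truncated random unitary matrices, arXiv:2501.11085 (2025).

\bibitem{zhang2026}
B.~Zhang, F.~Hu, R.~Mo, T.~Chen, H.~E. T\"ureci, and Q.~Zhuang, Scaling laws of quantum information lifetime in monitored quantum dynamics, Phys. Rev. X \textbf{16}, 021027 (2026).

\bibitem{diaconis1987}
P.~Diaconis and M.~Shahshahani, The subgroup algorithm for generating uniform random variables, Probab. Eng. Inf. Sci. \textbf{1}, 15 (1987).

\bibitem{nielsen2001}
M.~A. Nielsen, Characterizing mixing and measurement in quantum mechanics, Phys. Rev. A \textbf{63}, 022114 (2001).

\bibitem{fuchs2001}
C.~A. Fuchs and K.~Jacobs, Information-tradeoff relations for finite-strength quantum measurements, Phys. Rev. A \textbf{63}, 062305 (2001).

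\bibitem{maassen2006}
H.~Maassen and B.~K\"ummerer, Purification of quantum trajectories, arXiv:quant-ph/0505084 (2005).

\bibitem{harrow2013}
A.~W. Harrow, The church of the symmetric subspace, arXiv:1308.6595 (2013).

\bibitem{mele2024}
A.~A. Mele, Introduction to Haar measure tools in quantum information: A beginner's tutorial, Quantum \textbf{8}, 1340 (2024).

\end{thebibliography}

\end{document}
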